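# A Simple Proof of the Error Bounds for the Log-Determinant Approximation of the Multivariate Gaussian Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean-square rate-distortion (RD) function $R(D)$ of an $n$-dimensional Gaussian source with covariance matrix $\Sigma\neq0$ is usually expressed through an implicit water level. Huang, Yan, Dai, and Tang approximated it by $R_\alpha(D)=\frac12\log\det(\alpha I+\frac nD\Sigma)$ and bounded the error for $0<D\le\operatorname{tr}(\Sigma)$, using the reverse water-filling theorem and two applications of Jensen's inequality. This paper derives the same bounds directly from the definition of $R(D)$. The upper bound follows by adding white noise to the source, and the lower bounds follow by splitting the distortion equally or proportionally among the coordinates. No water level appears, and no optimization problem is solved. In addition, for the parameter $\alpha^*$ determined by $R_{\alpha^*}(\operatorname{tr}(\Sigma))=0$, the absolute error on the same interval is shown to be at most $\frac12\log(1+\alpha^*)$ per dimension. This never exceeds half a bit, even when $\Sigma$ is singular.

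**Key words:** Log-Determinant Approximation, Multivariate Gaussian Distribution, Rate-Distortion, Shannon Lower Bound

## 1 Introduction

Rate-distortion (RD) theory, founded by Shannon [1] and developed in Ref. [2], determines how many bits are needed to describe a source to a given accuracy. For a Gaussian vector under mean square error, the answer is the reverse water-filling formula [3]. The Gaussian RD function also underlies objectives in machine learning, such as the one from which ReduNet is derived [4].

Since the water level is defined implicitly, such applications prefer an explicit substitute. A log-determinant function was introduced for this purpose in Ref. [5]. In Ref. [6], Huang, Yan, Dai, and Tang extended it to a family $R_\alpha(D)$. Their Theorem 1 bounds the error for each $\alpha\in[0,1]$, and their Theorem 2 specializes the bounds to a distinguished parameter $\alpha^*$. Their proof, the only one known to us, substitutes the water-filling solution into the error and estimates the resulting sum by Jensen's inequality, once for a concave function and once for a convex one.

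It turns out that the error can be bounded without computing $R(D)$ at all. This paper makes two contributions:

1. Theorems 1 and 2 of Ref. [6] are proved from the definition of the RD function, with the same constants and on the same intervals. The reverse water-filling theorem and both Jensen estimates are removed. One assertion of Theorem 2, the limit as $D\to0^+$, requires a non-singular covariance matrix. This assumption is implicit in Ref. [6] and cannot be dropped.

2. The same method strengthens the lower bound at $\alpha^*$. The bound in Ref. [6] diverges as the covariance matrix becomes singular, whereas the new one is never below $-\frac12$ bit per dimension.

The tools are classical. The upper bound on the error is the Shannon lower bound [1, 2, 7] applied to a noisy copy of the source. Such a copy was used by Ozarow [8] for multiple descriptions. The scalar form of the inequality we need appears in Ref. [9, Lemma 3.1], and a vector form appears in the proof of Ref. [10, Lemma 1]. For $\alpha=1$, it is the familiar half-bit bound for additive test channels, which goes back to Refs. [11, 12]. The case $\alpha=1$ is also interpreted through a perturbed source in Ref. [5] and Ref. [13, Section 4.1.3]. The lower bounds use the standard Gaussian test channel [3], and a version with noise proportional to the source covariance is used in Ref. [14]. Our contribution is to choose the noise and the test channels so that the error bounds can be read off directly.

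Section 2 fixes the notation and the tools. Section 3 proves the bounds for general $\alpha$, Section 4 treats $\alpha^*$, and Section 5 gives the conclusions.

## 2 Preliminaries

Let $X\sim\mathcal N(0,\Sigma)$ take values in $\mathbb R^n$, where $\Sigma\ne0$. A non-zero mean would change nothing. Denote the eigenvalues of $\Sigma$ by $\lambda_1,\ldots,\lambda_n\geq0$, and their minimum, mean, and maximum by $\lambda_{\min}$, $\lambda_{\rm mean}$, and $\lambda_{\max}$. For a distortion $D>0$, write
$$
d=\frac Dn,\qquad \rho=\frac{\lambda_{\min}}{\lambda_{\rm mean}}\in[0,1].
$$
We use the convention $\log0=-\infty$. As in Ref. [6], the RD function is
$$
R(D)=\inf_{p(\hat x|x):\ \mathbb E\|X-\hat X\|^2\le D} I(X;\hat X).\tag{1}
$$
Taking $\hat X=0$ shows that $R(\operatorname{tr}(\Sigma))=0$.

The following basic facts about mutual information and differential entropy $h$ are used [3, Chapters 2 and 8]:

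- Conditioning does not increase entropy, and $I(X;\hat X)\ge I(Y;\hat X)$ for a Markov chain $\hat X - X - Y$ (data processing).
- A Gaussian vector with non-singular covariance $K$ has entropy $\frac12\log\det(2\pi eK)$.
- If $W\in\mathbb R^n$ has a density and $\mathbb E\|W\|^2\le ns$, then
$$
h(W)\le\frac n2\log(2\pi es).\tag{2}
$$
This is the non-negativity of the relative entropy of $W$ with respect to $\mathcal N(0,sI)$.

The Gaussian test channel is needed in the following form.

**Lemma 1** If $q_1,\ldots,q_n\ge1$ and $\sum_i\lambda_i/q_i\le D$, then $R(D)\le\frac12\sum_i\log q_i$.

**Proof** Work in an orthonormal eigenbasis of $\Sigma$. Realize the source as $X_i=\hat X_i+Z_i$, where the variables $\hat X_i\sim\mathcal N(0,\lambda_i-\lambda_i/q_i)$ and $Z_i\sim\mathcal N(0,\lambda_i/q_i)$ are all independent. The distortion is $\sum_i\lambda_i/q_i\le D$. Coordinate $i$ contributes $h(X_i)-h(Z_i)=\frac12\log q_i$ to $I(X;\hat X)$ if $\lambda_i>0$, and contributes $0\le\frac12\log q_i$ otherwise. ∎

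## 3 Error Bounds for the Approximation Family

The approximation of Ref. [6] is
$$
R_\alpha(D)=\frac12\log\det\Big(\alpha I+\frac nD\Sigma\Big)=\frac12\sum_{i=1}^n\log\Big(\alpha+\frac{\lambda_i}{d}\Big).\tag{3}
$$
The next result is Theorem 1 of Ref. [6], where it is stated for $\alpha\in[0,1]$.

**Theorem 1** Let $\alpha\ge0$.

- For $0<D\le n\lambda_{\min}$,
$$
0\le\frac{R_\alpha(D)-R(D)}n\le\frac12\log(1+\alpha).\tag{4a}
$$
- For $n\lambda_{\min}<D\le\operatorname{tr}(\Sigma)$,
$$
\frac12\log(1+\alpha)+\frac12\log\frac{\lambda_{\min}}{\lambda_{\rm mean}}\le\frac{R_\alpha(D)-R(D)}n\le\frac12\log(1+\alpha).\tag{4b}
$$

**Proof** *Upper bound.* Assume $\alpha>0$, since the case $\alpha=0$ follows by letting $\alpha\to0^+$. Given any $\hat X$ admissible in (1), let $Y=X+N$, where $N\sim\mathcal N(0,\alpha dI)$ is independent of $(X,\hat X)$. Then $\mathbb E\|Y-\hat X\|^2\le n(1+\alpha)d$, and the noise makes the entropies below finite. By data processing, $h(Y|\hat X)\le h(Y-\hat X)$, and (2),
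$$
\begin{aligned}
I(X;\hat X)\ge I(Y;\hat X)&\ge h(Y)-h(Y-\hat X)\\
&\ge\frac12\log\frac{\det(\Sigma+\alpha dI)}{((1+\alpha)d)^n}=R_\alpha(D)-\frac n2\log(1+\alpha).
\end{aligned}
$$
Taking the infimum over $\hat X$ gives the upper bound in both (4a) and (4b).

*Lower bounds.* If $d\le\lambda_{\min}$, Lemma 1 with $q_i=\lambda_i/d$ gives $R(D)\le R_0(D)\le R_\alpha(D)$, which completes (4a).

If $\lambda_{\min}<d\le\lambda_{\rm mean}$, then
$$
R_\alpha(D)\ge\frac n2\log\frac{(1+\alpha)\lambda_{\min}}d,\qquad R(D)\le\frac n2\log\frac{\lambda_{\rm mean}}d .
$$
The first inequality holds term by term in (3), because $\alpha\ge\alpha\lambda_{\min}/d$ and $\lambda_i\ge\lambda_{\min}$. The second is Lemma 1 with $q_i=\lambda_{\rm mean}/d$. Subtracting completes (4b). ∎

*Remark 1.* The proof explains the constants in (4).

- The term $\alpha I$ in (3) corresponds to noise of total power $\alpha D$. This noise raises the distortion from $D$ to $(1+\alpha)D$, which costs $\frac12\log(1+\alpha)$ per dimension.
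- The ratio $\lambda_{\min}/\lambda_{\rm mean}$ comes from two comparisons with white sources. Replacing $\Sigma$ by $\lambda_{\min}I$ cannot increase $R_\alpha(D)$, and replacing it by $\lambda_{\rm mean}I$ cannot decrease $R(D)$.

*Remark 2.* The textbook proof of the reverse water-filling theorem [3, Section 10.3.3] already uses the Gaussian maximum-entropy property and the test channel of Lemma 1, and then solves a constrained minimization through the Kuhn–Tucker conditions. The argument of Ref. [6] starts from that solution. The proof above omits both the minimization and the subsequent estimates on its solution.

## 4 The Parameter $\alpha^*$ and Its Properties

This section first deduces the results of Ref. [6] on $\alpha^*$, and then improves the lower bound.

### 4.1 Existence and Range of $\alpha^*$

Following Ref. [6], the parameter is selected to make the approximation exact at $D=\operatorname{tr}(\Sigma)$. The next lemma collects Lemmas 1–3 of that paper, with essentially the same argument.

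**Lemma 2** There is exactly one $\alpha^*\ge0$ with $R_{\alpha^*}(\operatorname{tr}(\Sigma))=0$, and it satisfies $\alpha^*\le1-\rho$.

**Proof** By (3), the condition is $f(\alpha^*)=1$, where $f(\alpha)=\prod_i(\alpha+\lambda_i/\lambda_{\rm mean})$ is continuous and strictly increasing on $[0,\infty)$. Theorem 1 gives $R_0(\operatorname{tr}(\Sigma))\le0$, that is, $f(0)\le1$. Also $f(1-\rho)\ge1$, because each factor is at least $1$. ∎

### 4.2 Accuracy of $R_{\alpha^*}(D)$

Theorem 2 and Corollary 1 of Ref. [6] now follow.

**Theorem 2** For $0<D\le\operatorname{tr}(\Sigma)$,
$$
\frac12\log\rho\le\frac{R_{\alpha^*}(D)-R(D)}n\le\frac12\log(2-\rho).\tag{5}
$$
Both $R_{\alpha^*}$ and $R$ vanish at $D=\operatorname{tr}(\Sigma)$. If $\Sigma$ is non-singular, then also
$$
\lim_{D\to0^+}\big(R_{\alpha^*}(D)-R(D)\big)=0.\tag{6}
$$

**Proof** Both lower bounds in Theorem 1 are at least $\frac12\log\rho$, and $1+\alpha^*\le2-\rho$ by Lemma 2. This proves (5). The values at $\operatorname{tr}(\Sigma)$ are given by Section 2 and Lemma 2. For $d\le\lambda_{\min}$, (4a) with $\alpha=0$ shows that $R(D)=R_0(D)$. Hence
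$$
R_{\alpha^*}(D)-R(D)=\frac12\sum_i\log\Big(1+\frac{\alpha^*d}{\lambda_i}\Big),
$$
which tends to $0$ with $d$. ∎

**Corollary 1** Let $\Sigma$ be non-singular, with condition number $\kappa=\lambda_{\max}/\lambda_{\min}$. For $0<D\le\operatorname{tr}(\Sigma)$,
$$
\frac12\log\frac1\kappa\le\frac{R_{\alpha^*}(D)-R(D)}n\le\frac12\log\Big(2-\frac1\kappa\Big).
$$

**Proof** Use $\rho\ge1/\kappa$ in (5). ∎

*Remark 3.* Non-singularity is not written in the statement of (6) in Ref. [6], but the proof there uses it by working on $0<D\le n\lambda_{\min}$. Without it, (6) can fail. For $\Sigma=\operatorname{diag}(1,0)$, one has $\alpha^*=\sqrt2-1$ and $R(D)=\frac12\log(1/D)$ on $(0,1]$, so the limit equals $\frac12\log(2\sqrt2-2)\ne0$.

### 4.3 Ill-Conditioned and Singular Covariance Matrices

The lower bound in (5) is vacuous for singular $\Sigma$, although the ten-dimensional singular examples in Ref. [6] show small errors. One more application of Lemma 1 gives a bound that remains finite. It is not needed for the results above.

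**Theorem 3** For every covariance matrix $\Sigma\neq0$ and $0<D\le\operatorname{tr}(\Sigma)$,
$$
\frac{|R_{\alpha^*}(D)-R(D)|}n\le\frac12\log(1+\alpha^*)\le\frac12\log(2-\rho)\le\frac12\log2.\tag{7}
$$

**Proof** By Theorem 1 and Lemma 2, it remains only to bound $R(D)$ from above. Put
$$
a_i=\alpha^*+\frac{\lambda_i}{\lambda_{\rm mean}},\qquad b_i=\alpha^*+\frac{\lambda_i}d .
$$
Then $\sum_ia_i=n(1+\alpha^*)$, and $\prod_ia_i=1$ by the choice of $\alpha^*$. In particular $a_i>0$. Since $d\le\lambda_{\rm mean}$, we have $b_i\ge a_i$, so the numbers $q_i=(1+\alpha^*)b_i/a_i$ are at least $1$. Since $\lambda_i\le db_i$,
$$
\sum_i\frac{\lambda_i}{q_i}\le\frac d{1+\alpha^*}\sum_ia_i=D.
$$
Lemma 1 therefore gives
$$
R(D)\le\frac12\sum_i\log q_i=R_{\alpha^*}(D)+\frac n2\log(1+\alpha^*).\qquad∎
$$

*Remark 4.* Because $\rho(2-\rho)=1-(1-\rho)^2$, the lower bound $-\frac12\log(2-\rho)$ from (7) is strictly larger than the lower bound in (5) unless $\Sigma$ is a multiple of $I$.

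## 5 Conclusions

The error bounds of Ref. [6] follow from the definition of the Gaussian RD function through one added noise vector and two explicit test channels, without reverse water-filling. A third test channel shows that $R_{\alpha^*}(D)$ is within half a bit per dimension of $R(D)$ on $(0,\operatorname{tr}(\Sigma)]$ for every non-zero covariance matrix. This last guarantee covers the rank-deficient covariance matrices that arise from high-dimensional data. We do not claim that its constant is optimal.
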